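# Iterated Filtering with Finitely Many Particles: Diffusion Limit, Error Floor and Selection of the Wrong Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated filtering and self-organizing particle filters estimate the parameter of a state-space model by giving each particle its own parameter value and perturbing it by a decreasing amount. Doucet, Jacob and Rubenthaler used Stein's lemma to explain why such perturbations reveal the score. We determine what these algorithms do when the perturbations vanish slowly and the number $N$ of particles stays fixed. We assume smooth densities bounded above and below, mixing or periodically repeated observations, a periodic parameter space, and multinomial resampling at every step.

The swarm collapses to a point that follows a non-degenerate diffusion. For large $N$ its drift is approximately $N\nabla\ell/\gamma$, where $\ell$ is the log-likelihood per observation and $\gamma(\theta)\ge1$ measures the noise of the particle filter. This has two consequences. First, when the critical points of $\ell$ are non-degenerate, cooling leaves an asymptotically normal error of order $N^{-1/2}$, whose covariance we compute. Second, the algorithm can prefer an inferior mode. In a well-specified one-dimensional model, its long-run law concentrates on the wrong mode as $N\to\infty$. A version of this example on an interval contradicts a time-uniform error bound conjectured by Chen, Gerber, Andrieu and Douc, for their perturbation kernels with more than nine degrees of freedom.

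## 1 Introduction

Consider a state-space model whose latent process can be simulated but whose transition density cannot be evaluated. Ionides et al. [9, 10] proposed to maximize its likelihood by letting the parameter perform a small random walk inside a particle filter. Doucet, Jacob and Rubenthaler [6] derived the underlying approximation from Stein's lemma: under a normal perturbation of variance $\tau^2$, the posterior mean moves by about $\tau^2$ times the score. With $N$ draws, their shift estimator has variance of order $(1+\upsilon)/(\tau^2N)$, where $\upsilon$ is the relative variance of the weights. Their asymptotic analysis treats $\upsilon$ as locally constant and lets $N$ grow as $\tau$ decreases.

In practice $N$ is fixed, and $\tau$ is reduced while the swarm is carried forward. This is how the IF2 algorithm [11] is run, as are the online filters of [3, 7], which descend from [13]. The existing guarantees concern other regimes. The number of particles grows along the iterations in [10], and the Monte Carlo bound of [11] is for a fixed $\tau$. Chen et al. [3] prove that the exact perturbed filter is consistent. For the particle estimate $\hat\theta_t$ they obtain

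$$\mathbb E\big[\,|\hat\theta_t-\theta^\star|\;\big|\;Y_{1:t}\big]\le C_t/\sqrt N+\epsilon_t\qquad\text{for all }N,t, \tag{1}$$

where $\epsilon_t\to0$ in probability and the growth of $C_t$ is unknown. They conjecture [3, Section 2.2] that $C_t$ is bounded in probability if the perturbations vanish slowly enough. On the empirical side, Tan et al. [17] report that IF2 stalls about two log-likelihood units below the maximum on a benchmark model, even after long runs.

We make three contributions, under the assumptions of Section 2.2.

1. For every fixed $N\ge2$, the swarm follows a diffusion as $\tau\to0$ (Section 2). Reducing $\tau$ slows this diffusion down but does not change its invariant law.
2. The drift of the diffusion is $N\nabla\ell/\gamma$ up to an explicit error (Section 3). The function $\gamma$ is the state-space counterpart of the factor $1+\upsilon$ in [6].
3. We deduce the limiting law of the error that cooling cannot remove. We also show that the dependence of $\gamma$ on $\theta$ can make the algorithm select the wrong mode, however large the fixed $N$ (Section 4). The conjectured form of (1) therefore fails in general.

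Several ideas come from earlier work. Diffusions of this kind are known in population genetics [15, 16]. In particular, Champagnat and Lambert [2] express the drift under rare mutations through derivatives of fixation probabilities, and Gillespie [8] showed that the variance of the offspring number affects selection. Genealogies of particle filters with a fixed parameter are studied in [12, 14]. Our large-$N$ analysis uses the backward representation of [5].

The proofs of the theorems are in the appendices.

## 2 Perturbed particle filters and their diffusion limit

### 2.1 Notation

The parameter lies in a torus $\mathbb T$, the quotient of $\mathbb R^d$ by a lattice. The operators $\nabla$ and $\Delta$ act on $\theta$. The latent state lies in a standard Borel space with a reference probability measure $dx$. We write $\operatorname{osc}h=\sup h-\inf h$, component-wise for vectors. The letters $c,C$ denote positive constants, and $\rho$ a constant in $(0,1)$. Their values may change from line to line.

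### 2.2 Model, algorithm and assumptions

The model has transition densities $f_t(x,x';\theta)$ and observation densities $g_t(y\mid x;\theta)$, both periodic in $t$ with period $T\ge1$. The observations are $Y=(Y_t)_{t\in\mathbb Z}$, and we write $g_t(x;\theta)=g_t(Y_t\mid x;\theta)$.

- **A1.** The functions $\log f_t$ and $\log g_t$, and their derivatives in $\theta$ up to order three, are uniformly bounded.
- **A2.** The blocks $(Y_{kT+1},\dots,Y_{kT+T})$, $k\in\mathbb Z$, form a stationary sequence with summable strong mixing coefficients.

Fix deterministic perturbation sizes $\tau_t>0$ and arbitrary initial particles $(\theta_0^i,x_0^i)_{i\le N}$. The normalized weights are $W_t^i\propto g_t(x_t^i;\theta_t^i)$. At time $t\ge1$, independently for $i=1,\dots,N$, draw

$$a_t^i\sim W_{t-1},\qquad \theta_t^i=\theta_{t-1}^{a_t^i}+\tau_tZ_t^i,\qquad x_t^i\sim f_t(x_{t-1}^{a_t^i},\cdot\,;\theta_t^i), \tag{2}$$

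with $Z_t^i\sim\mathcal N(0,I)$. Any other positive definite covariance reduces to this one by a linear change of parameter.

Two cases are of interest.

- In *online estimation*, $T=1$ and $Y$ is a data stream. Under A1, a stationary stream generated by the model satisfies A2.
- In *iterated filtering*, $Y$ repeats a fixed data set $y_{1:T}$, and $f_1(x,\cdot\,;\theta)$ is the initial density for every $x$. Then A2 holds trivially, and (2) is the IF2 recursion with multinomial resampling.

Our long-run results concern slow cooling.

- **A3.** $\tau_t\to0$, $\ \tau_{t+1}/\tau_t\to1$ and $\sum_t\tau_t^2=\infty$.

Let $\mathcal F_t$ be generated by $Y$ and by the algorithm up to time $t$. Let $\operatorname{diam}_t$ be the diameter of $\{\theta_t^1,\dots,\theta_t^N\}$. For functions $V_t$ of the observations, set $\langle V_t\rangle=T^{-1}\sum_{t=1}^T\mathbb E[V_t]$.

### 2.3 The swarm when the perturbations vanish

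The *frozen filter* at $\theta$ is the ordinary bootstrap filter, in which every particle has parameter $\theta$. By A1 its positions forget their initial values geometrically, so it has a unique version indexed by $t\in\mathbb Z$. We write $\mathbb E^\theta$ for its expectation given $Y$.

In both the frozen filter and (2), all particles choose the same parent at infinitely many times. Hence exactly one particle at time $t$ has descendants at all later times. We call its index $B_t$, and we call $(B_t)$ the *surviving line*.

Let $D_t(j,l)$ be the number of times $r\le t$ at which particles $j$ and $l$ of generation $t$ have distinct ancestors. Let $o_t^j$ be the number of children of particle $j$. Define

$$\xi_t^j=\nabla\log f_t(x_{t-1}^{a_t^j},x_t^j;\theta)+(o_t^j-NW_t^j)\,\nabla\log g_t(x_t^j;\theta).$$

This is the score of the whole particle system with respect to the parameter of one particle. Both of its terms have mean zero. Finally, set

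$$b_{N,t}(\theta)=-\mathbb E^\theta\Big[\sum_{j=1}^N\xi_t^j\,D_t(j,B_t)\Big],\qquad b_N(\theta)=\langle b_{N,t}(\theta)\rangle. \tag{3}$$

The function $b_N$ is continuous (Appendix A.1). Therefore the diffusion on $\mathbb T$

$$d\Theta_s=b_N(\Theta_s)\,ds+d\mathsf W_s, \tag{4}$$

with $\mathsf W$ a standard Brownian motion, is unique in law and uniformly ergodic. Let $P_s$ be its semigroup and $\pi_N$ its invariant law, which has a density.

**Theorem 1.** *Assume A1–A2 and fix $N\ge2$.*

*(a) There are $\varrho<1$ and $C$ such that $\mathbb E[\operatorname{diam}_t\mid\mathcal F_{t-1}]\le\varrho\operatorname{diam}_{t-1}+C\tau_t$.*

*(b) Let $\varphi$ be smooth and $s_0>0$. There is a constant $C$, and for each $\varepsilon>0$ there is $\kappa>0$, with the following property. Suppose that $\tau_r\le\kappa$ and $|\tau_{r+1}/\tau_r-1|\le\kappa$ for all $r\ge t$, and that $s=\sum_{r=t+1}^{t'}\tau_r^2\le s_0$. Then*

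$$\mathbb E\,\big|\,\mathbb E[\varphi(\theta_{t'}^1)\mid\mathcal F_t]-P_s\varphi(\theta_t^1)\big|\le\varepsilon+C\,\mathbb E[\operatorname{diam}_t].$$

*(c) If A3 also holds, then $\mathbb E[\operatorname{diam}_t]\to0$ and $\theta_t^1$ converges in law to $\pi_N$.*

Part (b) also covers geometric cooling with a small initial perturbation and a ratio close to one. In (c), every particle and the weighted mean $\hat\theta_t$ of the swarm have the same limit law. Since $\pi_N$ has a density, the estimate does not converge to any fixed point.

**Example 1.** Take $T=1$, a fixed observation, and $f(x,\cdot\,;\theta)$ independent of $x$. Then $g(x_t^j;\theta)$ is an unbiased likelihood estimator, as in [6, Section 3].

For $j\ne l$, the variable $D_t(j,l)$ is geometric with mean $1/\mathbb E^\theta\sum_i(W^i)^2$, and it is independent of $(\xi_t^j,B_t)$. Also $\sum_{l\ne j}\mathbb E^\theta[\xi_t^j1\{B_t=l\}]=-\mathbb E^\theta[\xi_t^j1\{B_t=j\}]$. Given the positions, $B_t=j$ has probability $W^j$, and on that event $o_t^j$ has mean $1+(N-1)W^j$. Hence

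$$b_N=\frac{\mathbb E^\theta\sum_jW^j\{\nabla\log f(x^j)+(1-W^j)\nabla\log g(x^j)\}}{\mathbb E^\theta\sum_j(W^j)^2}.$$

By Stein's lemma, the numerator is the limit as $\tau\to0$ of the mean of the Monte Carlo shift estimator $\tau^{-1}\sum_jW^jZ^j$ of [6]. The drift is that mean multiplied by an effective sample size.

If the likelihood $\mathcal L$ is evaluated exactly, then $b_N=(N-1)\nabla\log\mathcal L$ and $\pi_N\propto\mathcal L^{2(N-1)}$. This agrees with [16].

## 3 The drift for a large number of particles

Under the unperturbed model at $\theta$, let $\eta_t$ be the law of $X_t$ given $(Y_r)_{r<t}$. Let $\beta_t$ be the density, with respect to $\eta_t$, of the law of $X_t$ given all of $Y$. Define

$$\ell(\theta)=\langle\log\eta_t(g_t)\rangle,\qquad\gamma_t(\theta)=\eta_t(\beta_t^2),\qquad\gamma(\theta)=\langle\gamma_t(\theta)\rangle .$$

Thus $\gamma_t-1$ is the chi-squared divergence of the smoothing law from the predictive law. In Example 1, $\gamma=1+\upsilon$.

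In iterated filtering, $T\ell$ is the log-likelihood of $y_{1:T}$, and

$$T\gamma(\theta)=T+\sigma^2(\theta). \tag{5}$$

Here $\sigma^2/N$ is the asymptotic variance of the bootstrap filter's log-likelihood estimate [4, Chapter 9].

**Theorem 2.** *Under A1–A2, there is a constant $C$ such that, for all $N\ge2$ and all $\theta$,*

$$\Big|\,b_N(\theta)-\frac{N}{\gamma(\theta)}\nabla\ell(\theta)\Big|\le C\big(\sqrt N\,|\nabla\ell(\theta)|+N^{1/3}\big).$$

The formula has a simple interpretation. Two lineages merge after about $N/\gamma$ generations, so the swarm has variance about $\tau^2N/\gamma$. This variance plays the role of the prior variance in the shift identity of [6]. The swarm therefore climbs the likelihood more slowly where the filter is noisier, while its random motion is the same everywhere.

## 4 Consequences for parameter estimation

### 4.1 The error that cooling does not remove

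**Theorem 3.** *Assume A1–A2, and suppose that all critical points of $\ell$ are non-degenerate. Let $\Theta\sim\pi_N$, and let $\Theta^\circ$ be the critical point nearest to $\Theta$. As $N\to\infty$:*

*(a) $\mathbb E|\Theta-\Theta^\circ|^2=O(1/N)$, and $\Theta^\circ$ is a local maximum with probability tending to one.*

*(b) Let $\theta^\circ$ be a local maximum and $H=-\nabla^2\ell(\theta^\circ)$. Along any sequence of $N$ on which $\mathbb P(\Theta^\circ=\theta^\circ)$ is bounded away from zero, and conditionally on that event,*

$$\sqrt N(\Theta-\theta^\circ)\Longrightarrow\mathcal N\Big(0,\ \frac{\gamma(\theta^\circ)}2H^{-1}\Big),\qquad N\{\ell(\theta^\circ)-\ell(\Theta)\}\Longrightarrow\frac{\gamma(\theta^\circ)}4\chi_d^2 .$$

Suppose that $\ell$ has a single local maximum. The rate $N^{-1/2}$ in (1) is then the exact long-run rate in probability. In well-specified online estimation, $H$ is the Fisher information per observation. An infinite stream then gives the precision that maximum likelihood would obtain from $2N/\gamma(\theta^\circ)$ observations.

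For iterated filtering on a fixed data set, (5) shows that the long-run loss of log-likelihood is distributed, for large $N$, as

$$\frac{T+\sigma^2(\theta^\circ)}{4N}\,\chi_d^2 . \tag{6}$$

This loss is the same for every schedule satisfying A3 and for every perturbation covariance. The plateau in [17] is qualitatively similar, although that experiment falls outside our assumptions.

### 4.2 The choice between modes

Let $d=1$, let the model be $2\pi$-periodic in $\theta$, and define

$$U(\theta)=\int_0^\theta\frac{\ell'(v)}{\gamma(v)}\,dv .$$

Besides algorithm (2) on the circle, we consider its *truncated version* on a compact interval $J$. In this version each perturbation is conditioned to keep the parameter in $J$. The variables $Z_t^i$ are normal, except possibly along a sequence of times whose gaps tend to infinity. At those times they have a Student law with a fixed number $\nu>9$ of degrees of freedom. With $\tau_t=t^{-\alpha}$ and $0<\alpha\le1/2$, this includes kernels of [3, Section 2.4], in particular with the recommended values $\alpha=1/2$ and $\nu=100$.

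**Theorem 4.** *Assume A1–A3.*

*(a) On the circle, if $U$ is periodic, the density of $\pi_N$ is proportional to $\exp\{2NU(\theta)+O(\sqrt N)\}$, uniformly in $\theta$.*

*(b) In the truncated version, let $E$ be a compact subset of the interior of $J$ that contains no maximizer of $U$ over $J$. There is $c>0$ such that $\liminf_{t\to\infty}\mathbb P(\theta_t^1\in E)\le e^{-cN}$ for all large $N$.*

The functions $U$ and $\ell$ have the same local maxima. They rank these maxima in the same order when $\gamma$ is constant, but not in general.

**Example 2.** Let the states $X_t$ be independent and uniform on $\{1,\dots,k\}$. An observation $y=(y',y'')$ consists of an angle and a noisy reading of the state. With respect to the uniform law, its density is

$$g(y\mid x;\theta)=p(y'-\theta)\,\big[1-q(\theta)+q(\theta)\,k\,1\{y''=x\}\big],$$

where $p(y')\propto\exp\{a(\cos y'+\cos2y')\}$ and $q(\theta)=(1+\cos\theta)/4$. The data are generated at $\theta^\star=0$. The model is identifiable and satisfies A1–A2. We have

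$$\ell(\theta)=a(c_1\cos\theta+c_2\cos2\theta)+\text{const},\qquad\gamma(\theta)=1+(k-1)q(\theta)^2,$$

where $c_j=\mathbb E\cos jY_1'=a/2+O(a^2)$. Fix $a>0$ small enough that $0<c_1<4c_2$. Then $\ell$ has its unique global maximum at $0$ and a lower local maximum at $\pi$.

As a function of $z=\cos\theta$, $U$ first decreases and then increases. Moreover,

$$U(0)-U(\pi)=a\int_{-1}^1\frac{c_1+4c_2z}{1+(k-1)(1+z)^2/16}\,dz .$$

As $k\to\infty$, the normalized weight in this integral concentrates at $z=-1$, where the numerator is negative. Fix $k$ large enough that the integral is negative. Then $U$ is periodic and its unique maximizer on the circle is $\pi$.

**Theorem 5.** *Consider Example 2 with any schedule satisfying A3, and let $\varepsilon>0$.*

*(a) In online estimation on the circle, there is $c>0$ such that, for all large $N$,*

$$\lim_{t\to\infty}\mathbb P(|\theta_t^1-\pi|\le\varepsilon)\ge1-e^{-cN}.$$

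*(b) For almost every data sequence and all large $T$, the same conclusion holds for iterated filtering on the circle applied to $y_{1:T}$. The maximum likelihood estimator nevertheless converges to $0$ as $T\to\infty$.*

*(c) In the truncated online version on $J=[-1,4]$, we have $\limsup_t\mathbb E|\hat\theta_t-\theta^\star|\ge1/4$ for all large $N$. Hence (1) cannot hold with $C_t$ bounded in probability and $\epsilon_t\to0$ in probability.*

Slower cooling does not help in this example. As $N$ grows, the long-run probability of being near the true parameter tends to zero exponentially fast.

## 5 Discussion

With a fixed number of particles and slowly vanishing perturbations, iterated filtering samples from a distribution. The spread of that distribution is set by $N/\gamma$. In one dimension, each gain of log-likelihood is divided by the local value of $\gamma$ when modes are compared. In Example 2 the algorithm prefers the mode at which the observations say nothing about the latent state, because filtering is easiest there.

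These results give a reason to compare the end points of several runs by separate likelihood evaluations. They also show, through (6), how $N$ must be chosen to reach a given precision.

All our limits let the perturbations vanish before $N$ grows. We have not treated systematic or adaptive resampling, perturbations with heavier tails than those of Section 4.2, or a number of particles that increases during the run. A time-uniform bound may still hold for some of these variants.

## Appendix A Proofs for the diffusion limit

In this appendix $N$ is fixed. Constants may depend on $N$, but not on $t$, $\theta$ or $Y$.

We say that a *collapse* occurs at time $r$ if $a_r^i=1$ for all $i$. By A1, we can fix $\varrho\in(0,1)$ with two properties. A collapse has conditional probability at least $1-\varrho$, both in (2) and in the frozen filter. Each step of the frozen position chain contracts total variation by the factor $\varrho$.

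### A.1 A forward expression for the drift

Let $A_{t,r}(j)$ be the ancestor at time $t$ of particle $j$ of generation $r\ge t$. Set

$$I_{t,r}=-\mathbb E^\theta\sum_j\xi_r^j\,1\{A_{t,r}(j)\ne B_t\},\qquad\tilde b_t=\sum_{r\ge t}I_{t,r}.$$

The indicator vanishes if a collapse occurs in $(t,r]$, so $|I_{t,r}|\le C\varrho^{r-t}$. By (3), $b_{N,r}=\sum_{t\le r}I_{t,r}$. Stationarity of the blocks then gives $\langle\tilde b_t\rangle=b_N$.

Now start the frozen filter at time $t-m$ from arbitrary positions, and let $B_t'=A_{t,t+m}(1)$. Keeping only the first term of $\xi_r^j$ when $r=t+m$, we have

$$\mathbb E^\theta\sum_{r=t}^{t+m}\sum_j\xi_r^j\,1\{A_{t,r}(j)=B_t'\}=\tilde b_t(\theta)+O(m\varrho^m). \tag{7}$$

To see this, use that $\xi_r^j$ is centred to replace the indicator by $-1\{A_{t,r}(j)\ne B_t'\}$. Next, $B_t'\ne B_t$ has probability at most $\varrho^m$. The omitted terms sum to $O(\varrho^m)$. Finally, the law of the positions at time $t-1$ is within $\varrho^{m-1}$ of that of the filter indexed by $\mathbb Z$.

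The left side of (7) is Lipschitz in $\theta$, with a constant depending only on $m$. So the $\tilde b_t$ are uniformly bounded and equicontinuous, and $b_N$ is continuous. The ergodic theorem, applied on a finite net of $\mathbb T$, gives

$$\varepsilon_L:=\sup_t\ \mathbb E\sup_\theta\Big|\frac1L\sum_{r=t+1}^{t+L}\tilde b_r(\theta)-b_N(\theta)\Big|\longrightarrow0\qquad(L\to\infty). \tag{8}$$

### A.2 One step of the surviving line

Write $\theta_t^*=\theta_t^{B_t}$. In the next lemma the $Z_r^i$ need not be normal. It suffices that they are independent and centred, with covariance $v_rI$ and uniformly bounded ninth absolute moments.

**Lemma 1.** *Let $\tau=\tau_t$, $m=\lceil3\log\tau/\log\varrho\rceil$ and $\vartheta=\theta_{t-m}^1$. Suppose that $t\ge2m$, and that $\tau_r\le\kappa$ and $|\tau_{r+1}/\tau_r-1|\le\kappa$ for all $r\ge t-2m$. If $\kappa$ is small enough, then*

$$\mathbb E\Big|\,\mathbb E[\varphi(\theta_t^*)-\varphi(\theta_{t-1}^*)\mid\mathcal F_{t-m}]-v_t\tau^2\big(\tfrac12\Delta\varphi+\tilde b_t\cdot\nabla\varphi\big)(\vartheta)\Big|\le C\|\varphi\|_{C^3}\,\tau^{2.1},$$

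*and $\mathbb E|\vartheta-\theta_{t-1}^*|\le C\tau^{1/2}$.*

*Proof.* Assume $\|\varphi\|_{C^3}\le1$ and set $\delta=\tau^{3/4}$. For small $\kappa$ we have $\tau_r\le\tau^{0.99}$ whenever $|r-t|\le2m$.

Let $G_0$ be the event that $(t-2m,t-m]$ contains a collapse and no perturbation longer than $\delta$. Let $G_1$ be the event that $(t-m,t+m]$ contains no perturbation longer than $\delta$. By Markov's inequality, each complement has probability at most $\varrho^m+Cm\tau^{2.16}=O(\tau^{2.15})$. On $G_0\cap G_1$, all parameters in the window $[t-m,t+m]$ are within $4m\delta$ of $\vartheta$. This proves the second claim.

Condition on $\mathcal F_{t-m}$, assume $G_0$, and lift the parameters to $\mathbb R^d$ near $\vartheta$. Replacing $B_t$ by $B_t'$ costs $O(\tau^3)$. Let $\Phi$ be the increment of $\varphi$ from the parent of particle $B_t'$ to that particle, and let $Z^*=Z_t^{B_t'}$.

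We introduce a second law $\mathbb Q$ for the variables $(a_r,Z_r,x_r)$ with $t-m<r\le t+m$. Under $\mathbb Q$, ancestors and positions follow the frozen filter at $\vartheta$. The $Z_r^i$ keep their law and are independent of ancestors and positions. The parameters are still inherited and perturbed as in (2). Then

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{r=t-m+1}^{t+m}\prod_{j=1}^N\frac{W_{r-1}^{a_r^j}(\theta_{r-1}^{1:N})}{W_{r-1}^{a_r^j}(\vartheta,\dots,\vartheta)}\ \frac{f_r(x_{r-1}^{a_r^j},x_r^j;\theta_r^j)}{f_r(x_{r-1}^{a_r^j},x_r^j;\vartheta)} .$$

On $G_1$, Taylor expansion gives

$$\frac{d\mathbb P}{d\mathbb Q}=1+\Lambda+O(m^4\delta^2),\qquad\Lambda=\sum_{r=t-m}^{t+m}\sum_j\xi_r^j\cdot(\theta_r^j-\vartheta).$$

Here $\xi$ is evaluated at $\vartheta$. Only its second term is present at $r=t-m$, and only its first at $r=t+m$.

On $G_1$ we also have $|\Lambda|\le Cm^2\delta$, $|\Phi|\le C\delta$ and $\Phi=\tau\nabla\varphi(\vartheta)\cdot Z^*+O(m\delta^2)$. Since $\delta^3=\tau^{9/4}$, it follows that

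$$\mathbb E[\Phi]=\mathbb E_{\mathbb Q}[\Phi]+\tau\nabla\varphi(\vartheta)\cdot\mathbb E_{\mathbb Q}[Z^*\Lambda]+O(\tau^{2.1}).$$

To remove the indicator of $G_1$ from these terms, we used the boundedness of $\Phi$, and Hölder's inequality with $\|\Lambda\|_{L^4(\mathbb Q)}\le Cm^2\delta$.

Under $\mathbb Q$, condition further on ancestors and positions. Then $Z^*$ is one specified perturbation, independent of all the others. Hence

$$\mathbb E_{\mathbb Q}[\Phi]=\tfrac12v_t\tau^2\Delta\varphi(\vartheta)+O(\tau^2m\delta).$$

The difference $\theta_r^j-\vartheta$ contains $\tau Z^*$ exactly when particle $j$ of generation $r$ descends from $B_t'$. Therefore

$$\mathbb E_{\mathbb Q}[Z^*\Lambda]=v_t\tau\,\mathbb E_{\mathbb Q}\sum_{r=t}^{t+m}\sum_j\xi_r^j\,1\{A_{t,r}(j)=B_t'\}.$$

Equation (7) completes the proof. $\square$

### A.3 Averaging (Theorem 1)

*Proof of (a).* The parents' parameters have diameter zero after a collapse, and diameter at most $\operatorname{diam}_{t-1}$ otherwise. The perturbations add at most $2\tau_t\max_i|Z_t^i|$.

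*Proof of (b).* Choose a smooth $b'$ with $\|b'-b_N\|_\infty\le\varepsilon'\le1$. Let $u$ be the smooth solution of

$$\partial_su=\tfrac12\Delta u+b'\cdot\nabla u,\qquad u(0,\cdot)=\varphi.$$

The heat semigroup maps $L^\infty$ to Lipschitz functions with constant $Cs^{-1/2}$. Duhamel's formula and Gronwall's lemma then give $\|\nabla u\|_\infty\le C$ on $[0,s_0]$, uniformly in $\varepsilon'$. Itô's formula gives $|u(s,\cdot)-P_s\varphi|\le C\varepsilon'$.

Set $s_r=\sum_{q=r+1}^{t'}\tau_q^2$. The difference $\varphi(\theta_{t'}^*)-u(s,\theta_t^*)$ is the sum over $t<r\le t'$ of

$$\big[u(s_r,\theta_r^*)-u(s_r,\theta_{r-1}^*)\big]+\big[u(s_r,\theta_{r-1}^*)-u(s_{r-1},\theta_{r-1}^*)\big].$$

The second bracket equals $-\tau_r^2(\tfrac12\Delta u+b'\cdot\nabla u)(s_r,\theta_{r-1}^*)+O(\tau_r^4)$.

We have $\log(1/\tau_r)\le\log(1/\tau_t)+2\kappa(r-t)$. So Lemma 1 applies to the first bracket, with its window contained in $[t,\infty)$, once $r-t\ge C\log(1/\tau_t)$. At earlier times $\tau_r\le\tau_t^{1/2}$, so those terms contribute $O(\tau_t^{1/2}\log(1/\tau_t))$ in $L^1$.

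By Lemma 1 and equicontinuity, $\mathbb E[\varphi(\theta_{t'}^*)-u(s,\theta_t^*)\mid\mathcal F_t]$ therefore equals

$$\mathbb E\Big[\sum_{r=t+1}^{t'}\tau_r^2\,(\tilde b_r-b')(\theta_{r-1}^*)\cdot\nabla u(s_r,\theta_{r-1}^*)\ \Big|\ \mathcal F_t\Big], \tag{9}$$

up to an error that tends to zero in $L^1$ with $\kappa$.

Split the sum into blocks of a fixed length $L$. Within a block, the changes of $s_r$, of $\theta_r^*$ in $L^1$, and of $\log\tau_r$ are $O(L\kappa)$. We may thus freeze them at the start of the block. An incomplete last block contributes $O(L\kappa^2)$. By (8), the $L^1$ norm of (9) is at most $Cs_0(\varepsilon_L+\varepsilon')+o(1)$ as $\kappa\to0$.

By (a), replacing $\theta^*$ by $\theta^1$ at times $t$ and $t'$ costs at most $C(\mathbb E[\operatorname{diam}_t]+\kappa)$. We conclude by choosing $\varepsilon'$, then $L$, then $\kappa$.

*Proof of (c).* Part (a) gives $\mathbb E[\operatorname{diam}_t]\to0$. Fix $s_0>1$. For large $t'$, choose $t$ so that $s\in[s_0-1,s_0]$. Then $t\to\infty$ as $t'\to\infty$. By (b) and uniform ergodicity,

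$$\limsup_{t'\to\infty}|\mathbb E\varphi(\theta_{t'}^1)-\pi_N(\varphi)|\le\sup_{s\ge s_0-1}\|P_s\varphi-\pi_N(\varphi)\|_\infty .$$

The right side tends to zero as $s_0\to\infty$. $\square$

## Appendix B Proofs for the drift

In this appendix constants do not depend on $N$, $t$, $\theta$ or $Y$. We omit $\theta$ from the notation where possible.

### B.1 Standard consequences of strong mixing

Let $\psi_t(x,x')=\nabla\log\{f_t(x,x')g_t(x')\}$, and let $S_t$ be the conditional expectation of $\psi_t(X_{t-1},X_t)$ given $Y$ under the model at $\theta$. This is the score with respect to the parameter used at time $t$ in the extended model of [6, Section 4].

We use the following classical consequences of A1; see [1, Chapter 4] and [4, Chapters 4 and 7].

- **F1.** We have $c\le\beta_t\le C$, and
$$g_{t-1}(x)\int f_t(x,x')\beta_t(x')\,dx'=\eta_{t-1}(g_{t-1})\,\beta_{t-1}(x).$$
Given $Y$, the latent chain has transition density proportional to $f_t(x,x')\beta_t(x')$, which contracts oscillations by a factor $\rho$.
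- **F2.** Predictive and smoothing laws near time $t$, and the function $\beta_t$, change by at most $C\rho^L$ if they are computed from $Y_{t-L:t+L}$ with an arbitrary initial law.
- **F3.** For bounded $h$, $\ \mathbb E^\theta|N^{-1}\sum_ih(x_t^i)-\eta_t(h)|^2\le C\|h\|_\infty^2/N$.

By F1–F2, $\gamma$ is continuous and $1\le\gamma_t\le C$. Together with the Fisher and Louis identities, these facts also give uniform convergence of the first two derivatives of the expected log-likelihood per observation. Hence $\ell\in C^2$ and $\nabla\ell=\langle S_t\rangle$.

By F2 and A2, the autocovariances of $\gamma_t$ and of $S_t$ are summable. Consequently

$$\mathbb E\Big|\sum_{r=t+1}^{t+L}(\gamma_r-\gamma)\Big|^2+\mathbb E\Big|\sum_{r=t+1}^{t+L}(S_r-\nabla\ell)\Big|^2\le CL. \tag{10}$$

### B.2 The law of the surviving line

Let $\mathcal P$ be generated by all positions of the frozen filter, and $\mathcal P_t$ by those up to time $t$. Here $\mathcal F_t$ refers to the frozen filter. The joint density of positions and ancestors is a product. Hence, given $\mathcal P$, the ancestors $a_t^j$ are independent, with laws $R_t(j,i)=R_t(x_t^j,i)$, where

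$$R_t(x,i)=\frac{W_{t-1}^if_t(x_{t-1}^i,x)}{\sum_kW_{t-1}^kf_t(x_{t-1}^k,x)}\in\Big[\frac cN,\frac CN\Big].$$

These are the backward kernels of [5]. They contract oscillations by a factor $\rho$ that does not depend on $N$.

The row vector $\omega_t(i)=\mathbb P^\theta(B_t=i\mid\mathcal P)$ is the common limit of the rows of $R_n\cdots R_{t+1}$ as $n\to\infty$. It satisfies $\omega_{t-1}=\omega_tR_t$ and $\omega_t(i)\le C/N$. Write $\psi_t^*=\psi_t(x_{t-1}^{B_{t-1}},x_t^{B_t})$.

**Lemma 2.** *(a) We have $\omega_t(l)=\beta_t(x_t^l)/\sum_k\beta_t(x_t^k)+e_t(l)$, where*

$$|\mathbb E^\theta[e_t(l)\mid\mathcal F_t]|\le CN^{-2},\qquad\mathbb E^\theta[e_t(l)^2\mid\mathcal F_t]\le CN^{-3}.$$

*(b) For $L\ge1$, $\ |\mathbb E^\theta[\psi_t^*\mid\mathcal F_{t-L}]-S_t|\le C(N^{-1}+\rho^L)$.*

*Proof.* Given $\mathcal F_{r-1}$, the $x_r^j$ are independent with density $q_r=\sum_iW_{r-1}^if_r(x_{r-1}^i,\cdot)$. For a bounded function $F_r$ determined by $\mathcal P_{r-1}$, set

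$$p_r=\frac{\sum_j\beta_r(x_r^j)F_r(x_r^j)}{\sum_j\beta_r(x_r^j)},\qquad\bar p_r=\frac{q_r(\beta_rF_r)}{q_r(\beta_r)}.$$

The difference $p_r-\bar p_r$ is a centred sample mean divided by a sample mean that is at least $c$. Centring the denominator and applying the Cauchy–Schwarz inequality gives

$$|\mathbb E^\theta[p_r-\bar p_r\mid\mathcal F_{r-1}]|\le\frac{C\operatorname{osc}F_r}N,\qquad\mathbb E^\theta[|p_r-\bar p_r|^2\mid\mathcal F_{r-1}]\le\frac{C(\operatorname{osc}F_r)^2}N. \tag{11}$$

If $F_r(x)=\sum_iR_r(x,i)F_{r-1}(x_{r-1}^i)$, then F1 gives $\bar p_r=p_{r-1}$.

For (a), take $F_{t+1}(x)=R_{t+1}(x,l)$ and use this recursion for $r>t+1$. Then $\bar p_{t+1}=\beta_t(x_t^l)/\sum_k\beta_t(x_t^k)$, $\ \operatorname{osc}F_r\le C\rho^{r-t}/N$, and $p_r\to\omega_t(l)$. Sum the biases and the $L^2$ norms in (11) over $r>t$.

For (b), let $F_r(x)$ for $r<t$ be the model's expectation of $\psi_t(X_{t-1},X_t)$ given $X_r=x$ and $Y$. Let $F_t(x)=\sum_iR_t(x,i)\psi_t(x_{t-1}^i,x)$, and use the recursion for $r>t$. By F1, $\bar p_r=p_{r-1}$ for every $r$, and $\operatorname{osc}F_r\le C\rho^{|r-t|}$. Also $p_r\to\mathbb E^\theta[\psi_t^*\mid\mathcal P]$.

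Both $p_{t-L}$ and $S_t$ are averages of $F_{t-L}$, so they differ by at most $C\rho^L$. Sum the first bound in (11) over $r>t-L$. $\square$

### B.3 The time to a common ancestor

Let $h_t(j,l)=\mathbb E^\theta[D_t(j,l)\mid\mathcal P]$, which is $\mathcal P_t$-measurable.

**Lemma 3.** *There are $\mathcal P_t$-measurable variables $M_t\in[0,CN]$ such that*

$$|h_t(j,l)-M_t1\{j\ne l\}|\le C,\qquad|M_t-M_{t-1}|\le C.$$

*Moreover, $\mathbb E\,|\mathbb E^\theta[M_t]-N/\gamma|^2\le CN$, where the outer expectation is over $Y$.*

*Proof.* Given $\mathcal P$, two distinct lineages merge at each backward step with probability at least $c/N$. Hence $h_t\le CN$. Define

$$\tilde h_t(j,l)=1+\sum_{i,i'}R_t(j,i)R_t(l,i')\,h_{t-1}(i,i').$$

Then $h_t=\tilde h_t$ off the diagonal and $h_t=0$ on it. Therefore

$$\tilde h_t(j,l)=1+\sum_{i,i'}R_t(j,i)R_t(l,i')\tilde h_{t-1}(i,i')-\sum_iR_t(j,i)R_t(l,i)\tilde h_{t-1}(i,i). \tag{12}$$

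The last sum lies in $[0,C]$, and $R_t\otimes R_t$ contracts oscillations. So $\operatorname{osc}\tilde h_t\le\rho\operatorname{osc}\tilde h_{t-1}+C$. Iterating from $-\infty$ gives $\operatorname{osc}\tilde h_t\le C$. The first two bounds follow with $M_t=\tilde h_t(1,1)$.

For the last bound we may assume that $N$ exceeds the upper bound on the $\gamma_t$. Put $M_t'=\sum_{j,l}\omega_t(j)\omega_t(l)\tilde h_t(j,l)=M_t+O(1)$. By (12),

$$M_{t+1}'=1+M_t'-M_t'\sum_i\omega_t(i)^2+O(N^{-1}).$$

Lemma 2(a) and F3 give $\mathbb E^\theta|N\sum_i\omega_t(i)^2-\gamma_t|\le CN^{-1/2}$. Hence $z_t=\mathbb E^\theta[M_t']-N/\gamma$ satisfies

$$z_{t+1}=(1-\gamma_t/N)\,z_t+(1-\gamma_t/\gamma)+O(N^{-1/2}).$$

Set $w_k=\prod_{r=1}^{k-1}(1-\gamma_{t-r}/N)\le e^{-(k-1)/N}$ and $\Gamma_k=\sum_{r=1}^k(1-\gamma_{t-r}/\gamma)$. Iterating and summing by parts,

$$z_t=\sum_{k\ge1}(w_k-w_{k+1})\Gamma_k+O(\sqrt N).$$

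We have $0\le w_k-w_{k+1}\le CN^{-1}e^{-k/N}$, and $\|\Gamma_k\|_{L^2}\le C\sqrt k$ by (10). Thus $\|z_t\|_{L^2}\le C\sqrt N$. $\square$

### B.4 Expansion of the drift (Theorem 2)

Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and $a_t^{1:N}$, and set

$$K(j,l)=\mathbb E^\theta[\xi_t^j1\{B_t=l\}\mid\mathcal G].$$

This depends only on $x_{t-1}^{1:N}$ and $a_t^{1:N}$, and $\sum_lK(j,l)=0$. We first show that

$$K(j,l)=1\{j=l\}\,\mathbb E^\theta[\psi_t^*1\{B_t=j\}\mid\mathcal G]+O(N^{-2}). \tag{13}$$

*The transition term of $\xi_t^j$.* For $l=j$ this term appears unchanged on the right of (13). For $l\ne j$, Lemma 2(a) gives

$$\mathbb P^\theta(B_t=l\mid\mathcal F_t)=\frac{\beta_t(x_t^l)}{\sum_{k\ne j}\beta_t(x_t^k)}+O(N^{-2}).$$

Given $\mathcal G$, the fraction is independent of $x_t^j$ and the transition term is centred. Its contribution is therefore $O(N^{-2})$.

*The observation term.* Given $\mathcal P$, the index $B_{t+1}$ is independent of $a_{t+1}^{1:N}$, and $B_t=a_{t+1}^{B_{t+1}}$. Hence

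$$\mathbb E^\theta[o_t^j1\{B_t=l\}\mid\mathcal P]=\sum_i\omega_{t+1}(i)R_{t+1}(i,l)\Big(1\{j=l\}+\sum_{k\ne i}R_{t+1}(k,j)\Big).$$

With $\zeta^j=\sum_kR_{t+1}(k,j)-NW_t^j$, this yields

$$\mathbb E^\theta[(o_t^j-NW_t^j)1\{B_t=l\}\mid\mathcal P]=\omega_t(l)\big(1\{j=l\}+\zeta^j\big)+O(N^{-2}).$$

Given $\mathcal F_t$, $\zeta^j$ is a sum of $N$ independent centred terms of size $O(1/N)$. By Lemma 2(a) and the Cauchy–Schwarz inequality,

$$\mathbb E^\theta[\omega_t(l)\zeta^j\mid\mathcal F_t]=\mathbb E^\theta[e_t(l)\zeta^j\mid\mathcal F_t]=O(N^{-2}).$$

Multiplying by $\nabla\log g_t(x_t^j)$ and conditioning on $\mathcal G$ proves (13).

*Summation.* The variable $D_t(j,l)$ is $\mathcal G$-measurable and vanishes for $j=l$. Thus

$$b_{N,t}=-\mathbb E^\theta\sum_{j\ne l}K(j,l)D_t(j,l).$$

For $j\ne l$, Lemma 3 gives

$$\mathbb E^\theta[D_t(j,l)\mid\mathcal P_{t-1},a_t^{1:N}]=1+h_{t-1}(a_t^j,a_t^l)=M_{t-1}+O(1)+O(N)\,1\{a_t^j=a_t^l\}.$$

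The expected number of pairs with a common parent is $O(N)$, and $K(j,l)=O(N^{-2})$ off the diagonal. Both remainders therefore contribute $O(1)$. Using $\sum_lK(j,l)=0$ and then (13),

$$b_{N,t}=\mathbb E^\theta\Big[M_{t-1}\sum_jK(j,j)\Big]+O(1)=\mathbb E^\theta[M_{t-1}\psi_t^*]+O(1).$$

Take $L=T\lceil N^{1/3}\rceil$ and $L<t\le2L$. Replacing $M_{t-1}$ by $M_0$ costs $O(L)$. Lemma 2(b) then gives

$$b_{N,t}=\mathbb E^\theta[M_0]\,S_t+O(L+N\rho^L)=\mathbb E^\theta[M_0]\,S_t+O(N^{1/3}).$$

Average over these $t$ and over $Y$. Let $\bar S=L^{-1}\sum_{t=L+1}^{2L}S_t$, which has mean $\nabla\ell$, and let $z=\mathbb E^\theta[M_0]-N/\gamma$. We obtain

$$b_N=\frac N\gamma\nabla\ell+\mathbb E[z]\,\nabla\ell+\mathbb E[z(\bar S-\nabla\ell)]+O(N^{1/3}).$$

By Lemma 3, the second term is $O(\sqrt N|\nabla\ell|)$. By Lemma 3 and (10), the third is $O(\sqrt{N/L})=O(N^{1/3})$. $\square$

## Appendix C Proofs for the long-run law

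### C.1 Error floor (Theorem 3)

Invariance gives

$$\int\big(\tfrac12\Delta\varphi+b_N\cdot\nabla\varphi\big)\,d\pi_N=0\qquad\text{for all }\varphi\in C^2(\mathbb T). \tag{14}$$

Take $\varphi=\ell$ and put $Q=\int|\nabla\ell|^2d\pi_N$. Theorem 2 gives $(cN-C\sqrt N)Q\le C+CN^{1/3}\sqrt Q$, so $Q=O(1/N)$. Non-degeneracy implies $|\nabla\ell(\Theta)|\ge c|\Theta-\Theta^\circ|$, which proves the moment bound.

Fix one of the finitely many critical points $\theta^\circ$, and write $H=-\nabla^2\ell(\theta^\circ)$ and $\gamma^\circ=\gamma(\theta^\circ)$. Let $\mu_N$ be the sub-probability law of $\sqrt N(\Theta-\theta^\circ)$ on the event $\{\Theta^\circ=\theta^\circ\}$. These measures have bounded second moments, so they are tight. Let $\mu$ be a weak limit point.

By Theorem 2, $N^{-1/2}b_N(\theta^\circ+u/\sqrt N)\to-Hu/\gamma^\circ$ locally uniformly in $u$. Applying (14) to rescaled test functions gives

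$$\int\Big(\tfrac12\Delta\phi(u)-\frac{Hu}{\gamma^\circ}\cdot\nabla\phi(u)\Big)\mu(du)=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d).$$

Since $\mu$ has a finite second moment, a cut-off extends this identity to smooth functions with bounded second derivatives.

Suppose that $He=-\lambda e$ with $\lambda>0$ and $|e|=1$. Taking $\phi=(e\cdot u)^2$ gives $\int\{1+2\lambda(e\cdot u)^2/\gamma^\circ\}\,d\mu=0$, so $\mu=0$. This completes (a).

Suppose instead that $H$ is positive definite. Taking $\phi=e^{iv\cdot u}$ shows that the Fourier transform of $\mu$ satisfies $Hv\cdot\nabla\hat\mu(v)=-\tfrac12\gamma^\circ|v|^2\hat\mu(v)$. Hence $\hat\mu(v)\exp(\gamma^\circ v^\top H^{-1}v/4)$ is constant along the curves $s\mapsto e^{-sH}v$, and so equals $\hat\mu(0)$. Thus $\mu$ is a multiple of $\mathcal N(0,\gamma^\circ H^{-1}/2)$. This proves the first limit in (b), and Taylor expansion of $\ell$ gives the second. $\square$

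### C.2 Choice between modes (Theorem 4)

Let $V(\theta)=2\int_0^\theta b_N$. By Theorem 2, $V=2NU+O(\sqrt N)$ on bounded intervals.

*Proof of (a).* The function

$$p_N(\theta)=e^{V(\theta)}\int_\theta^{\theta+2\pi}e^{-V(v)}\,dv \tag{15}$$

is positive and periodic, and $\tfrac12p_N'-b_Np_N$ is constant. It is therefore proportional to the invariant density. When $U$ is periodic, the integral in (15) equals $e^{O(\sqrt N)}\int_0^{2\pi}e^{-2NU}$, which proves the claim.

*Proof of (b).* Fix $N$, and let $\varphi$ be smooth with $\varphi'$ supported at distance at least $\epsilon>0$ from the ends of $J$.

We first check that Lemma 1 still holds for this $\varphi$ at all large times. Realize each conditioned perturbation by rejection. For small $\tau_t$ the acceptance probability is at least $1/3$, so the ninth moment bound and Theorem 1(a) remain valid. There are two cases.

- If $\vartheta$ is within $\epsilon/2$ of an end point, then both the increment of $\varphi$ and the leading term in Lemma 1 vanish on $G_0\cap G_1$.
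- Otherwise, on $G_0$, the truncated and untruncated algorithms coincide throughout $(t-m,t+m]$ unless some first proposal is longer than $\delta$. That event has probability $O(\tau^{2.15})$.

So the lemma holds in both cases. Its condition $t\ge2m$ is eventually met, because A3 implies $\log(1/\tau_t)=o(t)$.

Let $\mu_n$ be the average of the laws of $\theta_t^1$ over $t\le n$, with weights proportional to $\tau_t^2$. Sum Lemma 1 over $t$, take expectations, and divide by $\sum_{t\le n}\tau_t^2\to\infty$. The increments of $\varphi$ telescope to a bounded quantity. The Student times have vanishing relative weight, because their gaps diverge and $\tau_{t+1}/\tau_t\to1$. The block argument following (9) replaces $\tilde b_t$ by $b_N$. Every limit point $\mu$ of $(\mu_n)$ therefore satisfies

$$\int\big(\tfrac12\varphi''+b_N\varphi'\big)\,d\mu=0 .$$

By approximation we may take $\varphi'=e^{-V}\chi$, with $\chi$ smooth and compactly supported in the interior of $J$. This gives $\int\chi'e^{-V}d\mu=0$. So, in the interior of $J$, $\mu$ is a non-negative multiple of $e^Vd\theta$. Since $E$ is closed,

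$$\liminf_t\mathbb P(\theta_t^1\in E)\le\mu(E)\le\frac{\int_Ee^V}{\int_Je^V}.$$

As $\max_EU<\max_JU$, the right side is at most $e^{-cN}$ for large $N$. $\square$

### C.3 Selection of the wrong mode (Theorem 5)

Part (a) follows from Theorem 1(c), Theorem 4(a) and the fact that $\pi$ is the unique maximizer of $U$.

For (b), let $\ell_T$ be the log-likelihood per observation of $y_{1:T}$. It is a trigonometric polynomial of degree two, whose coefficients converge almost surely to those of $\ell$. Its maximizers therefore converge to $0$.

The function $\gamma$ does not depend on the data in this model. Hence $U_T=\int_0^\cdot\ell_T'/\gamma$ satisfies $\epsilon_T':=\sup_{[0,4\pi]}|U_T-U|\to0$ almost surely. For a fixed data set, Theorem 2 and (15) show that the invariant density is proportional to $\exp\{2NU+r_N\}$, where $|r_N|\le4N\epsilon_T'+O(\sqrt N)$. Once $T$ is large, its mass outside the $\varepsilon$-neighbourhood of $\pi$ is exponentially small in $N$. Theorem 1(c) concludes.

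For (c), apply Theorem 4(b) with $E=[-1/2,1/2]$. Since $|\hat\theta_t-\theta_t^1|\le\operatorname{diam}_t\to0$ in $L^1$,

$$\limsup_t\mathbb E|\hat\theta_t|\ge\tfrac12(1-e^{-cN})\ge\tfrac14$$

for large $N$. If (1) held with $C_t$ bounded in probability and $\epsilon_t\to0$ in probability, then

$$\limsup_t\mathbb E|\hat\theta_t|\le\limsup_t\mathbb E\min\{4,\ C_t/\sqrt N+\epsilon_t\}.$$

The right side tends to zero as $N\to\infty$, which is a contradiction. $\square$
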